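# The Cost of Selected Context: Which Observations to Keep Under Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting fractional noise of strength $d$ from its last $k$ values leaves an excess risk of about $d^2/k$. We ask what happens when the forecaster may choose which $k$ values to keep. For $0<d<1/2$ the optimal excess risk is asymptotic to $Ck^{-1-2d}$. We characterize $C$ by a periodic variational problem and give an explicit formula that fixes the required number of lags within a factor $25/24$. Every optimal set reaches back to a lag of order $k^{(1+d)/(1-d)}$. At horizon $h$, a fixed share of the predictable variance costs order $h^{1-2d}$ selected observations, against order $h$ consecutive ones. In that regime we find the risk curve and the optimal lag density in closed form. Near the short-memory boundary, selection multiplies the window risk by $(x/\sinh x)^2$, where $x=d\log k$. For $d<0$ the window is exactly optimal at every size and horizon.

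## 1 Introduction

The context of a sequence model has two sizes: how far back it extends and how many observations it contains. They coincide for a sliding window. Sparse attention and cache eviction separate them, and storage is then governed by the second.

Song (2026) measures context by the first size. For fractional noise, that paper contrasts the window risk $d^2/L$ with the squared coefficient tail, which has the smaller order $L^{-1-2d}$, and traces the difference to the spectral pole. We ask whether the difference survives when context is measured by the second size.

> *If a forecaster can keep only $k$ past observations of a long-memory process, which should it keep, and how well can it forecast?*

**Our results.** Let $X$ be Gaussian fractional noise and call $X_{1-j}$ the observation at lag $j\ge1$. For a finite set of lags $S$ and a horizon $h\ge1$, put
$$
\mathcal E_h(S)=\operatorname{Var}(X_h\mid X_{1-j},\,j\in S)-\operatorname{Var}(X_h\mid X_s,\,s\le0),
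\qquad
\mathcal E_h^\star(k)=\inf_{|S|=k}\mathcal E_h(S).
$$
We determine the order of $\mathcal E_h^\star(k)$ for all $h$ and $k$ (Thm. 1). At $h=1$ it is $k^{-1-2d}$, so the coefficient-tail exponent, which fails for windows, is correct for selected context. We then identify the leading constant (Thm. 2 and Prop. 3) and the reach of the exact optimizers (Thm. 4). Two limits can be solved completely: long horizons (Thm. 5) and weak memory (Thm. 6). Under antipersistence, selection gains nothing (Prop. 7).

### 1.1 Related works

**Finite-past prediction.** The window law follows from the partial autocorrelations of Hosking (1981). Extensions are due to Inoue (2002), Godet (2007), and Chigansky and Kleptsyna (2025), and Song (2026) reads it as a resource law. These results concern consecutive observations.

**Lag selection and design.** The closest question we know is that of Garcin (2021), who optimizes a small number of lags numerically for fractional Brownian motion. Asymptotic design for correlated errors goes back to Sacks and Ylvisaker (1966), and Dette et al. (2009) treat regression with long-range dependent errors. Hájek (1959) proved optimality of systematic sampling for convex correlograms. Equal spacing is also optimal for the mean of an Ornstein–Uhlenbeck process (Kiseľák and Stehlík, 2008), and Prop. 3 builds on that calculation. Logarithmic and dilated attention masks (Li et al., 2019; Ding et al., 2023) are prescribed patterns, for which our laws supply a benchmark.

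**Sampling and potential theory.** Our basic upper bound is a form of Maurey's empirical method (Pisier, 1981). We use the identification of Gaussian regression weights with hitting probabilities (Dynkin, 1980). The long-horizon limit is a Riesz equilibrium problem with an attracting charge, a type studied by Benko et al. (2020). We solve it with classical balayage (Landkof, 1972) and a superposition of equilibrium measures in the manner of Buyarov and Rakhmanov (1999).

## 2 Lag Selection as a Resource Problem

### 2.1 Forecast-risk geometry

Let $(1-B)^dX_t=\varepsilon_t$, with $B$ the backshift and $\varepsilon_t$ independent $N(0,1)$. Except in Prop. 7, $0<d<1/2$. The spectral density is $f(\omega)=|1-e^{i\omega}|^{-2d}\ge4^{-d}$. By the Beta integral, the covariance of Hosking (1981) can be written
$$
\gamma(n)=\int_0^1r^{|n|}\,\nu(dr),\qquad \nu(dr)=\frac{\sin\pi d}{\pi}\,r^{d-1}(1-r)^{-2d}\,dr. \tag{1}
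$$
It is positive and decreasing in $|n|$, with $\gamma(n)\sim\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}n^{2d-1}$. Write $\gamma_0=\gamma(0)$ and $\|v\|_\gamma^2=\sum_{i,j}v_iv_j\gamma(i-j)$.

The infinite-past predictor of $X_h$ has coefficients
$$
a^{(h)}_j=\frac{\sin\pi d}{\pi}\,\frac{\Gamma(h+d)}{\Gamma(h)}\,\frac{\Gamma(j-d)}{\Gamma(j)}\,\frac1{h+j-1}\ \asymp\ \frac{(h/j)^d}{h+j}, \tag{2}
$$
and $\mathcal E_h(S)$ is the minimum of $\|a^{(h)}-w\|_\gamma^2$ over $w$ supported in $S$. The predictable variance and the window risk are
$$
P_h=\|a^{(h)}\|_\gamma^2\sim\frac{h^{2d-1}}{(1-2d)\Gamma(d)^2},
\qquad
\mathcal E_1([1,L])=\prod_{j>L}\Bigl(1-\frac{d^2}{(j-d)^2}\Bigr)^{-1}-1\sim\frac{d^2}L. \tag{3}
$$

### 2.2 Access models and regimes

An *adaptive reader* queries $k$ lags, choosing each from the values already read, and then applies any measurable function. Given its transcript, the target has the usual Gaussian conditional law for the set actually read. Its excess risk is therefore at least $\mathcal E^\star_h(k)$, by the standard argument of Wasilkowski and Woźniakowski (1984).

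A *$k$-slot cache* receives the stream in order, holds at most $k$ observations, and cannot recover a discarded one. Its schedule may be random but is independent of the data, and its risk is averaged over the schedule. The upper bounds in Thms. 1, 5 and 6 are attained by caches, including the constants in the last two.

| Task | Consecutive context | Selected context |
|---|---|---|
| One-step excess risk $\tau$ | $\sim d^2/\tau$ lags | $\sim(C/\tau)^{1/(1+2d)}$ lags |
| A fixed share of $P_h$ | order $h$ lags | order $h^{1-2d}$ lags |
| Risk as $d\to0$, $d\log k\to x$ | $\sim d^2/k$ | $\sim(d^2/k)(x/\sinh x)^2$ |

*Table 1: The cost of context with and without a choice of lags.*

## 3 Sharp Lag Complexity of Fractional Memory

### 3.1 The order of the risk

**Theorem 1 (Selected-context law).** *For fixed $d$, uniformly over $h,k\ge1$,*
$$
\mathcal E_h^\star(k)\asymp\frac1{k+h^{1-2d}}\Bigl(\frac h{h+k}\Bigr)^{2d}.
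$$
*If $h=1$ and the lags must lie in $[1,L]$, the optimal risk with at most $k$ lags has order $k^{-1-2d}+L^{-1}$.*

A window of length $L$ can thus be thinned to $L^{1/(1+2d)}$ observations at the price of a constant factor. Truncation puts the coefficient error at low frequencies, where the pole amplifies it. Thinning and reweighting spread the error over all frequencies. The proof is in App. B.1.

### 3.2 The leading constant

A *pattern* is a real periodic sequence $\pi$ with mean one. If its period is $N$, let $\hat\pi_l=N^{-1}\sum_{j=1}^N\pi_je^{-2\pi ijl/N}$. Write $\mathsf p(\pi)$ for the density of its support, and define
$$
\mathsf e(\pi)=\sum_{l=1}^{N-1}f(2\pi l/N)\,|\hat\pi_l|^2,
\qquad
\varphi(y)=\inf_\pi\{y^2\mathsf e(\pi)+\mathsf p(\pi)\}.
$$
Thus $\varphi(y)$ is the least cost per site of imitating a constant kernel $y$ when each retained lag costs one.

**Theorem 2 (Sharp constant).** *Consider any stationary Gaussian process with spectral density $f=|1-e^{i\omega}|^{-2d}g$, where $g$ is continuous and positive. Fix $h$ and suppose $a_j^{(h)}\sim Aj^{-1-d}$ with $A>0$. With $q=1+2d$,*
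$$
\lim_{k\to\infty}k^{q}\,\mathcal E_h^\star(k)=C:=\frac{q^q}{(q+1)^{q+1}}\,A^2\,\Phi^{q+1},
\qquad
\Phi=\int_0^\infty\varphi(x^{-1-d})\,dx\in(0,\infty). \tag{4}
$$

This covers fractional noise at every fixed horizon, and one-step prediction of causal invertible FARIMA models with $0<d<1/2$ (Inoue, 2002). For fractional noise the variational problem can nearly be solved. Let $t_r$ be the piecewise linear interpolation of $n\mapsto(1-r^n)/(1+r^n)$, $n\ge0$, and set
$$
e_d(s)=\int_0^1\Bigl(\frac s{t_r(s)}-\frac1{t_r(1)}\Bigr)\nu(dr),\qquad s\ge1.
$$

**Proposition 3 (Optimal strides and an explicit constant).** *For fractional noise, every pattern with $\mathsf p(\pi)=1/s$ has $\mathsf e(\pi)\ge e_d(s)$. When $2s$ is an integer, equality holds for equal weights with gaps alternating between $\lfloor s\rfloor$ and $\lceil s\rceil$. If $\underline C$ is given by (4) with $\varphi$ replaced by $\underline\varphi(y)=\inf_{s\ge1}\{y^2e_d(s)+1/s\}$, then*
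$$
\underline C\le C\le(25/24)^{1+2d}\,\underline C .
$$

For every $d$, the number of lags needed for risk $\tau$ is therefore asymptotically between $1$ and $25/24$ times $(\underline C/\tau)^{1/(1+2d)}$. Both proofs are in App. B.

### 3.3 How far an optimal set reaches

**Theorem 4 (Reach of exact optimizers).** *For fractional noise and $h=1$, optimal sets of size $k$ exist, and every such set satisfies*
$$
\max S\asymp k^{(1+d)/(1-d)}.
$$
*Its smallest regression weight has order $k^{-1-d}$.*

By Thm. 1, reach $k^{1+2d}$ already gives the optimal order of risk. Exact optimizers go polynomially further, so their reach cannot be read off the risk asymptotics. App. B.4 obtains it from an exchange argument and a random-walk representation.

## 4 Long Horizons and the Optimal Lag Density

A window of length $L\le h$ captures only a share $O((L/h)^{1-2d})$ of $P_h$ (App. C). For selected context the relevant scale is the reciprocal of the autocorrelation $\gamma(h)/\gamma_0$. Put $\beta(z)=\int_0^zs^{1-2d}(1-s)^{d-1}\,ds$.

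**Theorem 5 (Exact long-horizon law).** *Fix $d$ and let $h\to\infty$.*

*(a) Suppose $k\gamma(h)/\gamma_0\to\kappa\in(0,\infty)$, and let $z\in(0,1)$ be the unique solution of $\kappa=(1-z)^{d-1}\beta(z)/\beta(1)$. Then*
$$
1-\frac{\mathcal E_h^\star(k)}{P_h}\ \longrightarrow\ z^{2-2d}-(1-d)(1-z)^{1-d}\beta(z).
$$
*For any sets with $|S|=k$ and $\mathcal E_h(S)\sim\mathcal E_h^\star(k)$, the empirical distribution of $\{j/h:j\in S\}$ converges weakly to the density proportional to*
$$
\frac{x^{-d}(\ell-x)^{1-d}}{1+x},\qquad 0<x<\ell:=\frac z{1-z}.
$$

*(b) If $k/h^{1-2d}\to\infty$ and $k/h\to0$, then $\mathcal E_h^\star(k)\sim\gamma_0/k$.*

The limiting density has compact support, although the predictive memory does not. The proof in App. C also shows that the weights in (a) become equal in the $\ell_1$ sense. The optimal weights thus approach those of a shrunken average, and the memory profile is carried by the positions of the lags.

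## 5 The Short-Memory Boundary

The exponents $1$ and $1+2d$ merge as $d\to0$. One formula describes the whole transition.

**Theorem 6 (Uniform weak-memory law).** *As $d\downarrow0$ and $k\to\infty$, with no relation imposed between them,*
$$
\mathcal E_1^\star(k)\sim\frac1k\left(\frac{1-k^{-2d^2}}{k^d-k^{-d}}\right)^2 .
$$
*In particular, if $d\log k\to x\in(0,\infty)$, then $\mathcal E_1^\star(k)/\mathcal E_1([1,k])\to(x/\sinh x)^2$.*

The window is asymptotically optimal exactly when $d\log k\to0$. Letting $k\to\infty$ first shows that the one-step constant in (4) tends to $1$ as $d\to0$, whereas the window constant $d^2$ vanishes. Across the boundary the answer changes completely.

**Proposition 7 (Antipersistence).** *If $-1/2<d<0$, then for all $h,k\ge1$ the window $[1,k]$ is the unique optimal set of $k$ lags.*

App. D proves both statements.

## 6 Discussion and Limitations

For fractional noise, one-step risk $\tau$ costs order $\tau^{-1}$ consecutive observations or order $\tau^{-1/(1+2d)}$ selected ones. It costs only order $\log^2(1/\tau)$ linear states (Song, 2026). Selection changes the exponent, but it remains far more expensive than aggregation.

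Our lower bounds do not cover eviction rules that inspect every value before deciding what to keep. The gains are asymptotic, and for small $d$ halving the window risk requires $\log k\approx1.49/d$. We have not identified the optimal patterns between half-integer strides. The balanced sequences of Hubbard (1978) are natural candidates. We also do not claim that a cache attains the constant in Thm. 2.

## A Preliminaries

We write $a=a^{(h)}$, $a^{>L}=a\mathbf 1_{j>L}$ and $\hat v(\omega)=\sum_jv_je^{-ij\omega}$. The letters $c,K$ denote positive constants that may change from line to line. In this appendix they are uniform over $0<d\le d_0<1/2$.

### A.1 Coefficient estimates

Formula (2) follows by induction from the binomial series at $h=1$ and the recursion $a_j^{(h+1)}=a_{j+1}^{(h)}+a_1^{(h)}a_j^{(1)}$. The same induction gives $\sum_ja_j=1$. The coefficients are positive and decreasing in $j$.

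For $h=1$ we have $a_j=e^{O(d)}d\,j^{-1-d}$, and $\gamma(n)\le Kd\,n^{2d-1}$ for $n\ge1$. Consequently
$$
\sup_x\sum_{j>L}a_j\gamma(x-j)\le Kd\,L^{d-1},\qquad \|a^{>L}\|_\gamma^2\le Kd^2/L. \tag{5}
$$
Indeed, rearrangement bounds the first sum by $2\sum_{n\ge0}a_{L+1+n}\gamma(n)$, which we split at $n=L$. The second quantity is at most $2\sum_{i>L}a_i\sum_{j\ge i}a_j\gamma(j-i)\le Kd^2\sum_{i>L}i^{-2}$.

### A.2 Duality

Let $\|u\|_*^2=\frac1{2\pi}\int|\hat u|^2/f\le4^d\|u\|_2^2$.

**Lemma 8.** *If $u$ is finitely supported and vanishes on $S$, then $\langle a,u\rangle^2\le\mathcal E_h(S)\|u\|_*^2$. In particular, for $L>k$,*
$$
\mathcal E_h^\star(k)^{1/2}\ge\frac{\sum_{k<j\le L}a_j}{2^d\sqrt k+KL^{1/2-d}}. \tag{6}
$$

*Proof.* For $w$ supported in $S$ we have $\langle a,u\rangle=\langle a-w,u\rangle$. Apply Parseval and Cauchy–Schwarz.

For (6), take $u=\mathbf 1_{[1,L]\setminus S}$. Monotonicity of $a$ gives the numerator. The transform of $\mathbf 1_{[1,L]}$ is bounded by $\min(L,\pi/|\omega|)$, so $\|\mathbf 1_{[1,L]}\|_*\le KL^{1/2-d}$. The triangle inequality gives the denominator. ∎

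### A.3 Random thinning

Let $\xi_j$ be independent Bernoulli$(p_j)$ variables and put $w_j=b_j\xi_j/p_j$, where $b_j=w_j=0$ if $p_j=0$. For any stationary covariance, independence gives
$$
\mathbb E\|a-w\|_\gamma^2=F:=\|a-b\|_\gamma^2+\gamma_0\sum_jb_j^2(1/p_j-1). \tag{7}
$$

**Lemma 9.** *If $k\ge2$ and $\sum p_j\le k-k^{2/3}$, then $\mathcal E_h^\star(k)\le F/(1-k^{-1/3})$. If also $p$ is nonincreasing and $\|b\|_1\le1$, some $k$-slot cache has excess risk at most $(1+K/k)F+Kk^{-10}$.*

*Proof.* Chebyshev's inequality gives $\mathbb P(\sum\xi_j>k)\le k^{-1/3}$. Conditioning on the complementary event proves the first claim.

For the cache, give each time $s$ an independent uniform mark $U_s$. Call that observation *alive* at lag $j$ if $U_s<p_j$. Refuse it on arrival if at least $k$ earlier observations are alive, counting refused ones. Otherwise keep it while it is alive, with weight $b_j/p_j$. At most $k$ observations are then held at any time.

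Conditionally on any two marks, a refusal has probability at most $\delta_k=Ke^{-ck^{1/3}}$, by Bernstein's inequality. The terms lost through refusals therefore have second moment at most
$$
\gamma_0\delta_k\Bigl(\|b\|_1^2+\sum_j b_j^2/p_j\Bigr)\le\delta_k(2\gamma_0+F).
$$
Combine this with (7) using $(x+y)^2\le(1+1/k)x^2+(1+k)y^2$. ∎

One choice will be used repeatedly. Let $b=a\mathbf 1_{j\le L}$ and $T=\sum_{i_0<j\le L}a_j$. Take $p_j=1$ for $j\le i_0$, $p_j=\min(1,k'a_j/T)$ for $i_0<j\le L$, and $p_j=0$ beyond. Then
$$
\sum_j p_j\le i_0+k',\qquad F\le\|a^{>L}\|_\gamma^2+\gamma_0T^2/k'. \tag{8}
$$
Whenever Lem. 9 is applied below, $p$ is nonincreasing, $\|b\|_1\le1$, and the bound being proved is at least $ck^{-3}$. The cache statement in Sec. 2.2 follows.

### A.4 Regression weights as hitting probabilities

We have $1/f(\omega)=\sum_{n\ne0}c_n(1-\cos n\omega)$ with $c_n=c_{-n}>0$, because fractional noise of strength $-d$ has negative correlations at all nonzero lags. Let $Y$ be the continuous-time walk on $\mathbb Z$ with jump rates $c_n$, and let $\tau_S$ be its hitting time of $S$. By Fourier inversion, its Green function is $\gamma$.

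Start the walk at $1-h$, the lag of the target. For $j\in S$, the strong Markov property gives
$$
\gamma(h-1+j)=\sum_{i\in S}\mathbb P(\tau_S<\infty,\,Y_{\tau_S}=i)\,\gamma(i-j).
$$
These are the normal equations, whose summable solution is unique because $f\ge4^{-d}$. So the regression weights $w$ on $S$ are the hitting probabilities, and $a$ is the case $S=\{1,2,\dots\}$. Hence
$$
w_i\ge a_i>0\quad(i\in S),\qquad \sum_{i\in S}w_i\le1. \tag{9}
$$

For $j\ge1$ let $u_S(j)$ be the covariance of the regression residual with $X_{1-j}$. By the same Markov property, it is the expected time spent at $j$ before $\tau_S$. It is therefore nonnegative and decreases as $S$ grows. Set $a(j)=a_j$ for $j\ge1$ and $a(j)=0$ otherwise. Stopping at the first positive site and using symmetry of the killed Green function gives the first identity below, and orthogonality gives the second:
$$
u_S(j)=\mathbb E_j\int_0^{\tau_S}a(Y_t)\,dt,\qquad \mathcal E_h(S)=\sum_{j\notin S}a_ju_S(j). \tag{10}
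$$

Optimal sets exist. Along a subsequence of a minimizing sequence, each ordered lag is constant or tends to infinity. The escaping observations decorrelate from the target and from the remaining ones, while all covariance matrices stay above $4^{-d}I$. So the remaining lags attain the infimum, and we may add others to reach size $k$.

## B Sharp Lag Complexity

### B.1 Proof of Thm. 1

For the lower bound, take $L=2(h+k)$ in (6). By (2) the numerator is at least $c(h/(h+k))^d$. The squared denominator has order $k+h^{1-2d}$.

If $k\le\max(27,h^{1-2d})$, the zero predictor gives the upper bound by (3). Otherwise apply Lem. 9 and (8) with $i_0=\lfloor k/3\rfloor$, $k'=k/3$ and $L=\infty$. Here $T\le K(h/(h+k))^d$ by (2).

For $h=1$ and lags in $[1,L]$, use the whole window if $L\le k$. Otherwise use the same construction with that $L$, together with (5). The lower bound is the larger of $\mathcal E_1^\star(k)$ and the window risk (3). ∎

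### B.2 Proof of Thm. 2

The constant pattern gives $\varphi\le1$. Stride $m$ has $\mathsf e=\sum_{l=1}^{m-1}f(2\pi l/m)\le Km$, so $\varphi(y)\le Ky$. Since $\varphi$ is also concave and nondecreasing in $y^2$, it is uniformly continuous on $[0,\infty)$. Parseval and Cauchy–Schwarz give $\mathsf e\ge(\min f)(1/\mathsf p-1)$, so $\varphi(y)>0$ for $y>0$. Thus $0<\Phi<\infty$.

For a large real $n$, put $y_j=a_j/(An^{-1-d})$. Then $y_j=(1+o(1))(j/n)^{-1-d}$ uniformly for $j\ge\delta n$, for any fixed $\delta>0$. We first show that
$$
H(n):=\inf_w\bigl\{\|y-w\|_\gamma^2+|\operatorname{supp}w|\bigr\}\sim n\Phi. \tag{11}
$$
Fix $\epsilon>0$ and $0<\delta<2<R$.

*Upper bound.* Split $[\delta,R]$ into finitely many intervals, and choose on each a pattern $\pi$ such that
$$
x^{-2-2d}\mathsf e(\pi)+\mathsf p(\pi)\le\varphi(x^{-1-d})+\epsilon
$$
throughout the interval. Let $N$ be a common period. Scale the intervals by $n$, round their endpoints to multiples of $N$, and cut them into blocks of length $N$. On each block let $w$ be $\pi$ times the block mean of $y$.

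On this middle range, $w-y$ sums to zero over each block. It is therefore the difference sequence of a finitely supported $Z$ with $Z_j=(j/n)^{-1-d}\zeta_j+o(1)$, where $\zeta$ is the periodic partial-sum sequence of $\pi-1$. Its squared $\gamma$-norm is $\frac1{2\pi}\int|\hat Z|^2\tilde f$, where $\tilde f=|1-e^{i\omega}|^2f$ is continuous and vanishes at zero. Now
$$
\frac1{2\pi n}\int|\hat Z|^2\tilde f\ \longrightarrow\ \int_\delta^Rx^{-2-2d}\sum_{l=0}^{N-1}\tilde f(2\pi l/N)|\hat\zeta_l|^2\,dx=\int_\delta^Rx^{-2-2d}\mathsf e(\pi)\,dx.
$$
For a trigonometric polynomial in place of $\tilde f$, the convergence is that of a Riemann sum. It extends to $\tilde f$ by uniform approximation, since $\|Z\|_2^2=O(n)$.

Before the middle range set $w=y$. After it, thin $y$ with $p_j=y_j\in(0,1)$. By (7), some realization has squared error plus support size at most $KnR^{-d}$. The triangle inequality, with $\epsilon\to0$ and then $\delta\to0$ and $R\to\infty$, gives $\limsup H(n)/n\le\Phi$.

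*Lower bound.* We must localize a norm with a nonsummable kernel. For an integer interval $I$ of length $N$, put
$$
Q_I(v)=\sum_{l=0}^{N-1}f_l\,\Bigl|\frac1N\sum_{j\in I}v_je^{-2\pi ijl/N}\Bigr|^2,\qquad f_0=N^{2d},\quad f_l=f(2\pi l/N)\ \ (l\neq0).
$$
Summing over all translates of $I$, Parseval gives $\sum_IQ_I(v)=\frac1{2\pi}\int|\hat v|^2f^{[N]}$, where
$$
f^{[N]}(\omega)=\sum_lf_l\,D_N(\omega-2\pi l/N),\qquad D_N(\omega)=\frac{\sin^2(N\omega/2)}{N^2\sin^2(\omega/2)}.
$$
Let $\Delta_l$ be the distance modulo $N$ from $l$ to $N\omega/2\pi$. The weights $D_N(\omega-2\pi l/N)$ sum to one and are at most $K(1+\Delta_l)^{-2}$. Also $f_l\le Kf(\omega)(1+\Delta_l)^{2d}$. Since $2d<1$, it follows that $f^{[N]}\le Kf$ for all $N$, and that $f^{[N]}\to f$ uniformly away from zero.

Each $f^{[N]}$ is bounded, so the set $\{f^{[N]}>(1+\epsilon)f\}$ avoids a neighbourhood of zero. These sets also shrink to zero as $N\to\infty$. We can thus choose arbitrarily large $N_1<\dots<N_J$ for which they are disjoint. Taking $J\ge K/\epsilon$ gives
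$$
\frac1J\sum_{i=1}^Jf^{[N_i]}\le(1+2\epsilon)f. \tag{12}
$$

Fix $w$ and one of these lengths $N$. For $I\subset[\delta n,Rn]$ with left endpoint $j$, let $y_I=(j/n)^{-1-d}$. Let $\bar w_I$ be the mean of $w$ on $I$ and $\mathsf p_I$ the density of its support there. Extending $w|_I$ periodically gives
$$
Q_I(w-y_I)+\mathsf p_I\ge N^{2d}(\bar w_I-y_I)^2+\varphi(|\bar w_I|)\ge\varphi(y_I)-\epsilon .
$$
The last step holds for large $N_1$, because $\varphi$ is bounded and uniformly continuous. Moreover $Q_I(w-y_I)\le(1+\epsilon)Q_I(w-y)+o(1)$ uniformly in $I$ and $w$, and $\sum_I\mathsf p_I\le|\operatorname{supp}w|$. Sum over $I$, average over the $N_i$, and use (12):
$$
(1+\epsilon)(1+2\epsilon)\liminf_n\frac{H(n)}n\ge\int_\delta^R\bigl(\varphi(x^{-1-d})-\epsilon\bigr)dx.
$$
This proves (11).

*Inversion.* With $\lambda=A^2n^{-(q+1)}$, (11) says that
$$
M(\lambda):=\min_k\{\mathcal E_h^\star(k)+\lambda k\}\sim\lambda n\Phi,
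$$
which is a constant times $\lambda^{q/(q+1)}$. A minimizer $k_\lambda$ is a supergradient of the concave function $M$. Comparing with secants gives $k_\lambda\sim\frac q{q+1}n\Phi$, and hence $\mathcal E_h^\star(k_\lambda)\sim\frac1{q+1}\lambda n\Phi$. This is (4) along $k_\lambda$. Every large $k$ lies between two such values whose ratio tends to one, and $\mathcal E_h^\star$ is monotone. ∎

### B.3 Proof of Prop. 3

For $N$-periodic sequences define the inner product
$$
\langle v,v'\rangle_r=\frac1N\sum_{i=1}^N\sum_{j\in\mathbb Z}v_iv_j'r^{|i-j|}.
$$
The zero frequency contributes $1/t_r(1)$ to $\langle\pi,\pi\rangle_r$. So (1) gives $\mathsf e(\pi)=\int(\langle\pi,\pi\rangle_r-1/t_r(1))\,\nu(dr)$.

Define $v$ by letting each gap of length $g$ in the support of $\pi$ place mass $t_r(g)/2$ at both its ends. Seen from a support point $i$, a gap whose nearer end is at distance $D$ contributes $\frac12(r^D-r^{D+g})$ to $\sum_jv_jr^{|i-j|}$. These terms telescope to $1/2$ on each side. Therefore
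$$
\langle\pi,v\rangle_r=1,\qquad\langle v,v\rangle_r=\frac1N\sum_{\text{gaps in a period}}t_r(g)\le\frac{t_r(s)}s,
$$
where the inequality uses concavity of $t_r$. Cauchy–Schwarz gives $\langle\pi,\pi\rangle_r\ge s/t_r(s)$. For the stated alternating pattern, $v$ is proportional to $\pi$ and both inequalities are equalities for every $r$. This proves the first two claims, and $\underline C\le C$.

Between consecutive integers, $t_r$ is affine with nonnegative slope and intercept, so $e_d$ is concave there. Round $s$ at random to one of its neighbours $s_0$ and $s_1=s_0+\frac12$ in $\frac12\mathbb Z$, preserving its mean, and call the result $s'$. Then $\mathbb Ee_d(s')\le e_d(s)$ and, since $s_0\ge1$,
$$
s\,\mathbb E\frac1{s'}=\frac{s(s_0+s_1-s)}{s_0s_1}\le\frac{(s_0+s_1)^2}{4s_0s_1}\le\frac{25}{24}.
$$
Hence $\varphi(y)\le\frac{25}{24}\,\underline\varphi\bigl(y\sqrt{24/25}\bigr)$. A change of variables in (4) completes the proof. ∎

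### B.4 Proof of Thm. 4

Let $S$ be optimal, with weights $w$. Put $u^*=\sup_{j\ge1}u_S(j)$ and $J=\max S$. The conditional variance of one observation given finitely many others lies in $[4^{-d},\gamma_0]$.

*The size of $u^*$.* Thm. 1 gives $\sum_{j\notin S}a_j^2\le4^d\mathcal E_1(S)\le Kk^{-1-2d}$. Applying Cauchy–Schwarz to the lags $j\le k$ and summing the rest,
$$
D:=\sum_{j\notin S}a_j\le Kk^{-d}.
$$
By (10), $u^*\ge\mathcal E_1(S)/D\ge ck^{-1-d}$. By (9), the $\lceil k/2\rceil$ largest lags of $S$ carry total weight at most $D+\sum_{j>k/2}a_j$. Hence $\min_iw_i\le Kk^{-1-d}$.

Deleting $i\in S$ raises the risk by at most $\gamma_0w_i^2$. Then adding $j\notin S$ lowers it by at least $u_{S\setminus\{i\}}(j)^2/\gamma_0\ge u_S(j)^2/\gamma_0$. Optimality forces $u^*\le\gamma_0\min_iw_i$. Thus
$$
u^*\asymp\min_iw_i\asymp k^{-1-d}.
$$

*Lower bound on $J$.* Since $S\subset[1,J]$, we have $u_{[1,J]}\le u^*$. So (3) and (10) give $c/J\le\mathcal E_1([1,J])\le Ku^*J^{-d}$, that is, $J^{1-d}\ge c/u^*$.

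*Upper bound on $J$.* Let $S'=S\setminus\{J\}$ and $v=u_{S'}(J)$. Since $v$ is $w_J$ times a conditional variance, $v\ge cu^*$. By (10) and the Markov property at $\tau_S$, we have $u_{S'}\le u^*+v$ at all positive sites.

Fix an integer $R<J$, and let $\eta$ be the probability that the walk from $J$ hits $[1,R]$. The expected time spent at $R$ shows that $\eta\,\gamma(R)\le\gamma(J-R)$. Split the integral in (10) at the hitting time of $[1,R]$ and use (5):
$$
v\le KR^{d-1}+\eta(u^*+v).
$$
Choose $R$ as a sufficiently large constant multiple of $(u^*)^{-1/(1-d)}$, so that $KR^{d-1}\le v/2$. Then either $J\le R$ or $\eta\ge c$. In the second case $\gamma(J-R)\ge c\gamma(R)$, which gives $J\le KR$. ∎

## C Long Horizons

Write $|\mu|$ for total mass. The variance explained by $S$ is
$$
G(S)=P_h-\mathcal E_h(S)=2\sum_jw_j\gamma(h-1+j)-\|w\|_\gamma^2 .
$$
For $S=[1,L]$, (9) gives $G\le2|w|\gamma(h)-|w|^2\gamma(L)\le\gamma(h)^2/\gamma(L)$. This is the window bound quoted in Sec. 4.

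### C.1 The limiting equilibrium problem

For a finite positive measure $\mu$ on $[0,\infty)$, let $U^\mu(y)=\int|x-y|^{2d-1}\mu(dx)$ and $W(\mu)=\int U^\mu d\mu$. Put
$$
\mathcal J(\mu)=2\int(1+x)^{2d-1}\mu(dx)-W(\mu)-|\mu|^2/\kappa .
$$

**Lemma 10.** *With $z,\ell$ as in Thm. 5, the unique maximizer of $\mathcal J$ is*
$$
\mu_\ell(dx)=\frac{\sin\pi d}\pi(1+\ell)^{d-1}\,\frac{x^{-d}(\ell-x)^{1-d}}{1+x}\,\mathbf 1_{(0,\ell)}(x)\,dx,
$$
*and $(1-d)\beta(1)\,\mathcal J(\mu_\ell)=z^{2-2d}-(1-d)(1-z)^{1-d}\beta(z)$.*

*Proof.* The Riesz equilibrium measure $\eta_t(dx)=\frac{\sin\pi d}\pi x^{-d}(t-x)^{-d}dx$ of $[0,t]$ has potential $1$ on $[0,t]$ and at most $1$ elsewhere (Landkof, 1972). Its mass is $t^{1-2d}/((1-d)\beta(1))$.

Apply the potential identity on the interval $[1/(1+t),1]$ and substitute $x\mapsto1/(1+x)$. This shows that $(1+t)^d(1+x)^{-1}\eta_t(dx)$ has potential $(1+y)^{2d-1}$ on $[0,t]$. Subtracting $\chi(t)\eta_t$, where $\chi(t)=(1+t)^{d-1}$, leaves exactly $\mu_t$. Hence
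$$
(1+y)^{2d-1}-U^{\mu_t}(y)=\chi(t)\qquad(0\le y\le t). \tag{13}
$$

Differentiating the density of $\mu_t$ in $t$ gives $\mu_\ell=-\int_0^\ell\eta_t\,d\chi(t)$. Two consequences follow. First, $|\mu_\ell|=\beta(z)/\beta(1)=\kappa\chi(\ell)$. Second, for $y>\ell$ we have $U^{\mu_y}(y)-U^{\mu_\ell}(y)\le\chi(\ell)-\chi(y)$. With (13) at $t=y$, this gives
$$
(1+y)^{2d-1}-U^{\mu_\ell}(y)\le\chi(\ell)\qquad(y>\ell).
$$
So the first variation of $\mathcal J$ at $\mu_\ell$ vanishes on $[0,\ell]$ and is nonpositive beyond it. Expanding the quadratic gives $\mathcal J(\mu)\le\mathcal J(\mu_\ell)-W(\mu-\mu_\ell)$ whenever $W(\mu)<\infty$. The Riesz kernel is strictly positive definite, so $\mu_\ell$ is the unique maximizer.

Let $M(t)=|\mu_t|$. By (13), $\mathcal J(\mu_\ell)=\int(1+x)^{2d-1}d\mu_\ell$ and $\int(1+x)^{2d-1}d\eta_t=M(t)+\chi(t)|\eta_t|$. Since $dM=-|\eta_t|\,d\chi$,
$$
\mathcal J(\mu_\ell)=\int_0^\ell(\chi\,dM-M\,d\chi)=2\int_0^\ell\chi\,dM-\chi(\ell)M(\ell).
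$$
With $s=t/(1+t)$ we have $\chi\,dM=s^{1-2d}ds/\beta(1)$, which gives the stated value. ∎

### C.2 Proof of Thm. 5

(a) By (3), $P_h/\gamma(h)\to1/((1-d)\beta(1))$. For the risk formula it therefore suffices to show that $\max_SG(S)/\gamma(h)\to\mathcal J(\mu_\ell)$.

Take $b_j=\mu_\ell(((j-1)/h,j/h])$ and $p_j=(k-k^{2/3})b_j/|\mu_\ell|$. These probabilities are nonincreasing and $O(h^{-d})$. Since $\gamma(\lceil hx\rceil-\lceil hy\rceil)\le K\gamma(h)|x-y|^{2d-1}$, dominated convergence gives $\|b\|_\gamma^2/\gamma(h)\to W(\mu_\ell)$. So $F=P_h-\gamma(h)(\mathcal J(\mu_\ell)+o(1))$ in (7), and Lem. 9 gives one inequality.

Conversely, take any sets of size $k$, with regression weights $w$. By (9), along a subsequence $\sum_jw_j\delta_{j/h}\to\mu$ vaguely, $|w|\to m$, and $k\|w\|_2^2\to Q\le\infty$. Cauchy–Schwarz gives $Q\ge m^2\ge|\mu|^2$.

For fixed $R$ and large $h$,
$$
\frac{\gamma(n)}{\gamma(h)}\ge\min\Bigl\{R,\frac{\gamma(n)}{\gamma(h)}\Bigr\}+\Bigl(\frac{\gamma_0}{\gamma(h)}-R\Bigr)\mathbf 1_{n=0},
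$$
and the first term on the right is $\min\{R,|n/h|^{2d-1}\}+o(1)$ uniformly in $n$. Since $w\ge0$, letting $h\to\infty$ and then $R\to\infty$ gives $\liminf\|w\|_\gamma^2/\gamma(h)\ge W(\mu)+Q/\kappa$. The linear term of $G$ converges because $(1+x)^{2d-1}$ vanishes at infinity. Therefore
$$
\limsup\frac{G(S)}{\gamma(h)}\le\mathcal J(\mu)-\frac{Q-|\mu|^2}\kappa\le\mathcal J(\mu_\ell).
$$

For asymptotically optimal sets, equality forces $\mu=\mu_\ell$ and $Q=m^2=|\mu_\ell|^2$. Then
$$
\sum_{j\in S}\Bigl|w_j-\frac{|w|}k\Bigr|\le\bigl(k\|w\|_2^2-|w|^2\bigr)^{1/2}\to0,
$$
so the empirical lag distribution converges to $\mu_\ell/|\mu_\ell|$.

(b) The upper bound is (8) with $i_0=0$, $L=\infty$ and $k'=k-k^{2/3}$. For the weights $w\ge0$ of an optimal set, it gives $\|a-w\|_\gamma\le Kk^{-1/2}$. Pairing $a-w$ with $\mathbf 1_{[1,Rh]}$ as in Lem. 8 yields
$$
|w|\ge1-KR^{-d}-K(Rh)^{1/2-d}k^{-1/2},
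$$
so $|w|\to1$.

Let $\tilde\gamma$ be (1) with $\nu$ restricted to $[0,r_0]$, where $r_0<1$. Then $\tilde\gamma$ is nonnegative and summable, and both $\tilde\gamma$ and $\gamma-\tilde\gamma$ are positive definite. Since $\|a\|_2^2\le K/h$ by (2),
$$
\|a-w\|_\gamma\ge\|w\|_{\tilde\gamma}-\|a\|_{\tilde\gamma}\ge|w|\sqrt{\tilde\gamma(0)/k}-K_{r_0}h^{-1/2}.
$$
Use $k/h\to0$, and then let $r_0\to1$. ∎

## D The Short-Memory Boundary

### D.1 Proof of Thm. 6

By passing to subsequences, assume $d\log k\to x\in[0,\infty]$. Note that $\gamma_0\to1$ and $4^d\to1$.

**Case $x=0$.** The claim is $\mathcal E_1^\star(k)\sim d^2/k$. It follows from
$$
4^{-d}\sum_{j>k}a_j^2\le\mathcal E_1^\star(k)\le\mathcal E_1([1,k])
$$
and the product in (3).

**Case $x=\infty$.** The claim is $\mathcal E_1^\star(k)\sim T_*^2/k$, where $T_*=k^{-d}(1-k^{-2d^2})$. Here $T_*/(dk^{-d})\to\infty$. Hence, for fixed $c_1,c_2>0$,
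$$
\sum_{c_1k<j\le c_2k^{1+2d}}a_j=T_*+O(dk^{-d})\sim T_* .
$$
For the upper bound use (8) with $i_0=\lfloor\epsilon k\rfloor$, $k'=(1-2\epsilon)k$ and $L=\lfloor k^{1+2d}\rfloor$. By (5) the truncation term is $o(T_*^2/k)$. For the lower bound use (6) with $L=\lfloor\epsilon k^{1+2d}\rfloor$, for which $L^{1/2-d}\le\epsilon^{1/4}\sqrt k$. Let $\epsilon\to0$.

**Case $0<x<\infty$.** Put $\Lambda=e^{2x}$ and $\eta=dk^{-1-d}$. Then $a_j/\eta\to1/s$ locally uniformly in $s=j/k\in(0,\infty)$, and $f(\xi/k)\to\Lambda$ for $\xi\neq0$. We show that $\mathcal E_1^\star(k)/(k\eta^2)$ converges to
$$
V=\min\Bigl\{\int_0^\infty\frac{e_\Lambda(p(s))}{s^2}\,ds:\ 0\le p\le1,\ \int p\le1\Bigr\},
\qquad e_\Lambda(p)=\frac{\Lambda(1-p)}{1+(\Lambda-1)p}.
$$

*The value of $V$.* The convex function $s^{-2}e_\Lambda(p)+(\Lambda/\ell)^2p$ is minimized over $p\in[0,1]$ by
$$
p_\ell(s)=\min\Bigl\{1,\frac{(\ell/s-1)_+}{\Lambda-1}\Bigr\}.
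$$
Direct integration gives
$$
\int p_\ell=\frac{\ell\log\Lambda}{\Lambda-1},\qquad\int\frac{e_\Lambda(p_\ell)}{s^2}\,ds=\frac{\Lambda^2\log\Lambda}{(\Lambda-1)\ell}.
$$
Choosing $\ell$ so that $\int p_\ell=1$ gives $V=(\Lambda\log\Lambda/(\Lambda-1))^2$. Hence $k\eta^2V\sim(d^2/k)(x/\sinh x)^2$, as required.

*Upper bound.* Take $p=p_\ell$ with $\ell$ slightly smaller. Set $p_j=p(j/k)$ and $b_j=a_j\theta(j/k)$, where $\theta=\Lambda p/(1+(\Lambda-1)p)$.

For fixed $R>\ell$, the sequence $g=(a-b)\mathbf 1_{j\le Rk}/\eta$ is uniformly bounded and has uniformly bounded variation. So $|\hat g(\xi/k)|\le Kk\min(1,1/|\xi|)$. Dominated convergence gives $\|g\|_\gamma^2=\Lambda\|g\|_2^2+o(k)$. By (5), $\|a^{>Rk}\|_\gamma^2\le Kk\eta^2/R$ with $K$ independent of $R$. Letting $R\to\infty$,
$$
\frac F{k\eta^2}\to\int_0^\infty\frac{\Lambda(1-\theta)^2+\theta^2(1/p-1)}{s^2}\,ds=\int_0^\infty\frac{e_\Lambda(p)}{s^2}\,ds.
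$$
Apply Lem. 9 and let $\int p_\ell$ increase to one.

*Lower bound.* For any sets $S$ of size $k$, the functions $\mathbf 1_S(\lceil ks\rceil)$ converge weak-$*$ along a subsequence to some $p$ with $0\le p\le1$ and $\int p\le1$. For $v\in C_c(0,\infty)$ put $u_j=v(j/k)\mathbf 1_{j\notin S}$. Then
$$
\frac{\langle a,u\rangle}{k\eta}\to\int\frac{v(1-p)}s\,ds,\qquad\frac{\|u\|_2^2}k\to\int v^2(1-p)\,ds,
$$
and $\hat u(\xi/k)/k$ converges pointwise to the Fourier transform of $v(1-p)$.

Write $\|u\|_*^2=4^d\|u\|_2^2-\frac1{2\pi}\int|\hat u|^2(4^d-1/f)$. The last integrand is nonnegative, so Fatou's lemma and Plancherel give
$$
\limsup\frac{\|u\|_*^2}k\le\int v^2(1-p)\Bigl\{1-\Bigl(1-\frac1\Lambda\Bigr)(1-p)\Bigr\}ds.
$$
By Lem. 8, $\mathcal E_1(S)\ge2\eta\langle a,u\rangle-\eta^2\|u\|_*^2$. Thus
$$
\liminf\frac{\mathcal E_1(S)}{k\eta^2}\ge\int(1-p)\Bigl\{\frac{2v}s-v^2\,\frac{1+(\Lambda-1)p}\Lambda\Bigr\}ds.
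$$
The supremum over $v$ is $\int s^{-2}e_\Lambda(p)\,ds\ge V$. ∎

### D.2 Proof of Prop. 7

For $-1/2<d<0$ we have $\gamma(n+1)/\gamma(n)=(n+d)/(n+1-d)$. So for $n\ge1$ the covariances are negative and strictly decreasing in modulus. Since $f(0)=0$, we also have $\sum_{n\ne0}|\gamma(n)|=\gamma_0$.

Let $j_0=1-h$ and $S=\{j_1<\dots<j_k\}$. The correlation matrix of these $k+1$ observations is $I-M$, where $M_{ii}=0$ and $M_{il}=|\gamma(j_i-j_l)|/\gamma_0$ for $i\ne l$. The row sums of $M$ are less than one, so
$$
\frac{\gamma_0}{\operatorname{Var}(X_h\mid X_{1-j},\,j\in S)}=\bigl((I-M)^{-1}\bigr)_{00}=\sum_{n\ge0}(M^n)_{00}.
$$
Replacing $j_i$ by $i$ for $1\le i\le k$ increases no distance, and so decreases no entry of $M$. It strictly increases $(M^2)_{00}$ unless $S=[1,k]$. ∎
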